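# Fixed point iteration with designed inputs for FIR Wiener–Hammerstein systems: convergence and sample complexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wiener–Hammerstein models; LNL systems; Bilinear models; Contraction mapping; Input design; Sample complexity

## Abstract

An iterative algorithm is given for identifying a Wiener–Hammerstein (LNL) system with two unknown FIR blocks of length $n$ and an unknown, possibly discontinuous nonlinearity of polynomial growth. A random input of bounded power, fixed before the experiment, reduces the system to a bilinear model in the two frequency responses. With high probability, an alternating iteration for this model is a contraction and converges from every initial value outside one hyperplane. With suitable design constants and a long enough record, this holds for every non-affine nonlinearity and every pair of filters.

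If the nonlinearity is not a polynomial and the unit-energy filters have bounded peak gain, then $O(n\log^6 n/\varepsilon^2)$ samples and nearly linear time recover both filters to accuracy $\varepsilon$, up to signs and an exchange of delay. For non-affine polynomials the same bound holds when the gains are also bounded below. Under a peak gain bound alone, polynomials can require exponentially many samples. The algorithm uses prior bounds on the system, including a lower bound on one Hermite coefficient of the nonlinearity.

## 1. Introduction

A static nonlinearity placed between two linear filters is a standard model of power amplifiers, sensory pathways and electronic circuits [2]. The product of the two filters is usually easy to measure. The hard part of identifying such an LNL system is to split that product, because neither internal signal is observed.

Alternating iterations are attractive for this task since each step is linear. They go back to Narendra and Gallman [3]. They can fail [4], although normalized versions converge for certain Hammerstein systems [5]. For LNL systems, where iterative schemes date from [6], convergence is a long-standing question. Li, Wen and Zhang [1] approached it by writing the system as a bilinear model and stating a contraction property in the limit of infinitely many data. Their rank condition requires at least as many samples as the product of the two parameter dimensions. Moreover, that condition alone does not exclude false attracting fixed points (Remark 2).

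Other methods split the filters without alternating. Correlation and higher-order spectral methods [7–9] and recursive methods [10] have an asymptotic theory for a fixed system. Scanning all allocations of poles and zeros takes exponential time [11]. Closest to our experiment are the large-signal and small-signal tests of [12] and the phase-coupled multisines of [13], which measure frequency-shifted products of the two responses. In learning theory, Du and Goel [14] learn the corresponding two-layer convolutional network in polynomial time from random inputs, for a piecewise linear activation and a stride exceeding half the filter length. An LNL system has stride one. Sums of unknown ridge functions can be recovered from polynomially many accurate queries under regularity and separation conditions [15,16]. We know of no earlier guarantee for LNL systems in which both the record length and the computation are nearly linear in the filter length.

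In this paper we obtain such a guarantee by designing the input. Adding a few spectral lines to white noise reveals shifted products of the two frequency responses, each multiplied by an unknown complex gain. The main new step is a stable calibration of these gains, which works even when the filters have stop bands. What remains is a bilinear model with no structural approximation. For FIR blocks, white measurement noise and a nonlinearity of polynomial growth, we prove the following.

- For every non-affine nonlinearity, suitable design constants and a long enough finite record make the iteration a contraction with high probability.
- For a fixed non-polynomial nonlinearity and a fixed peak gain bound, $O(n\log^6 n/\varepsilon^2)$ samples suffice. Stop bands, common zeros and non-minimum phase are all allowed. For nonlinearities of linear growth, the resulting error rate is optimal up to logarithms.
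- For every polynomial nonlinearity, a peak gain bound alone is not enough: the worst case needs exponentially many samples under any input of bounded power.

The input is designed, and the iteration is a modification of alternating least squares. We make no convergence claim for the unmodified iteration or for arbitrary recorded inputs.

Several ingredients are borrowed. The correlation identity is of the type used in [7,17]. The calibration is related to frequency marching for the bispectrum [18], and its use of successive square roots follows the idea of Kitaev's phase estimation [19]. The iteration solves cross-relations as in [20], and its analysis uses expansion of the sampling pattern as in [21,22].

Section 2 treats the bilinear model and its iteration. Section 3 reduces LNL systems to that model. Section 4 describes the systems covered and proves the lower bounds, and Section 5 concludes.

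## 2. Bilinear models and fixed point iteration

In this section we introduce a bilinear model in which a few diagonals of a rank-one matrix are observed. We then give an alternating iteration and show that it is a contraction whose fixed point is close to the true parameter.

### 2.1. Bilinear models

Let $\mathbb Z_p$ be the integers modulo $p$, and put $e(x)=\exp(2\pi \mathrm{i}x/p)$. For $U:\mathbb Z_p\to\mathbb C$ write $\|U\|^2=p^{-1}\sum_\omega|U(\omega)|^2$. The observations are

$$P_j(\omega)=z_0\,[\,U(\omega+l_j)V(\omega)+E_j(\omega)\,],\qquad \omega\in\mathbb Z_p,\quad j=1,\dots,m. \tag{1}$$

The shifts $l_j\in\mathbb Z_p$ are known. The vectors $U,V$, the scalar $z_0\ne0$ and the errors $E_j$ are unknown.

**Assumption 1.** $\|U\|=\|V\|=1$, and $|U|,|V|\le\beta$ everywhere.

**Assumption 2.** For every $t\neq0$ in $\mathbb Z_p$, $|m^{-1}\sum_j e(l_jt)|\le 1/(8\beta^2)$. For every $\omega$, both $m^{-1}\sum_j|U(\omega+l_j)|^2$ and $m^{-1}\sum_j|V(\omega-l_j)|^2$ lie in $[1/2,3/2]$.

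**Assumption 3.** $|E_j(\omega)|\le\varepsilon_0$ for all $j$ and $\omega$.

**Remark 1.** Assumption 1 forces $\beta\ge1$ and allows entries of $U$ and $V$ to vanish. Assumption 2 involves $U,V$ only through their moduli, and is unchanged by a common translation of the shifts.

**Lemma 2.1.** *Let Assumption 1 hold and $0<\delta<1$. If the shifts are independent and uniform, and*

$$m=\lceil256\beta^4\log(8p/\delta)\rceil, \tag{2}$$

*then Assumption 2 holds with probability at least $1-\delta$.*

**Proof.** Apply Hoeffding's inequality to real and imaginary parts. Each condition on a character sum fails with probability at most $4\exp(-m/(256\beta^4))$. Each of the other $2p$ conditions fails with probability at most $2\exp(-m/(2\beta^4))$. The total is at most $\delta$. □

### 2.2. Iterative identification algorithm

Compute once the weights $D(\nu)=m^{-2}\sum_{i,j}|P_i(\nu-l_j)|^2$. Given an estimate $\hat U$, one sweep consists of

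$$\hat V(\omega)=\frac1m\sum_jP_j(\omega)\overline{\hat U(\omega+l_j)},\qquad
\mathcal F(\hat U)(\nu)=\frac1{mD(\nu)}\sum_jP_j(\nu-l_j)\overline{\hat V(\nu-l_j)}, \tag{3}$$

followed by normalization of $\mathcal F(\hat U)$. The sums are those of alternating least squares. Its denominators, which depend on the iterate, have been replaced by $D$. A sweep costs $O(mp)$ operations.

The vector $\hat V$ in (3) is auxiliary. To estimate $V$, apply the same iteration to the data $P_j(\nu-l_j)$ with shifts $-l_j$. This exchanges $U$ and $V$ and preserves Assumptions 1–3.

### 2.3. Convergence analysis

Put $\langle x,x'\rangle_D=p^{-1}\sum_\nu D(\nu)x(\nu)\overline{x'(\nu)}$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following holds under Assumptions 1–3 when $\beta^2\varepsilon_0\le c$. The weights $D$ are positive, and $\mathcal F$ has a unit eigenvector $U_*$, with eigenvalue $\lambda_1>0$, satisfying*

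$$\min_{|z|=1}\|U_*-zU\|\le C\beta^2\varepsilon_0 .$$

*On the affine space $\{x:\langle x-U_*,U_*\rangle_D=0\}$, the map $\mathcal F/\lambda_1$ is a contraction in $\|\cdot\|_D$ with constant $1/4$ and fixed point $U_*$. Hence, from any initial value with $\langle \hat U,U_*\rangle_D\ne0$, the $D$-angle $\vartheta_k$ between the $k$th iterate and $U_*$ satisfies $\tan\vartheta_k\le4^{-k}\tan\vartheta_0$.*

**Proof.** The map $\mathcal F$ does not depend on $z_0$, so take $z_0=1$. Define

$$(Ax)(\nu)=\frac1m\sum_jP_j(\nu-l_j)x(\nu-l_j),\qquad(\mathcal Cx)(\nu)=\frac1m\sum_jx(\nu-l_j).$$

Then $\mathcal F=D^{-1}AA^*$. It is self-adjoint for $\langle\cdot,\cdot\rangle_D$ and similar to the positive semidefinite matrix $\Gamma=D^{-1/2}AA^*D^{-1/2}$.

Mark the error-free matrices by a subscript $0$. We have

$$A_0=\operatorname{diag}(U)\,\mathcal C\operatorname{diag}(V),\qquad D_0=\mathcal C\big(|V|^2\,\mathcal C^*|U|^2\big).$$

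It follows that $A_0A_0^*U=D_0U$, so $D_0^{1/2}U$ is an eigenvector of $\Gamma_0$ with eigenvalue $1$.

By Assumption 2, $1/4\le D_0\le9/4$, and the circulant $\mathcal C$ is within $1/(8\beta^2)$ of a rank-one matrix in operator norm. So the second singular value of $A_0$ is at most $1/8$, and $\lambda_2(\Gamma_0)\le1/16$. Thus $1$ is the largest eigenvalue of $\Gamma_0$ and is simple.

The difference $A-A_0$ is an average of weighted shifts, so its norm is at most $\varepsilon_0$. Also $|D-D_0|\le2\beta^2\varepsilon_0+\varepsilon_0^2$. For small $c$ this gives $1/5\le D\le3$ and $\|\Gamma-\Gamma_0\|\le C\beta^2\varepsilon_0\le1/16$. By Weyl's inequality, $\lambda_1(\Gamma)\ge15/16$ and $\lambda_2(\Gamma)\le1/8$. The Davis–Kahan inequality for the leading eigenvector, followed by multiplication by $D^{-1/2}$ and normalization, gives the bound on $U_*$.

Finally, $\mathcal F/\lambda_1$ fixes $U_*$, preserves its $D$-orthogonal complement, and has norm $\lambda_2/\lambda_1<1/4$ on that complement. □

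**Remark 2.** Full column rank does not give such a theorem for ordinary alternating least squares. Consider $y_i=b'\Psi^ia$ with $a=b=(1,1)'$, no noise, and $\Psi^i$ cycling through $2e_1e_1'$, $e_1e_2'$, $e_2e_1'$, $2e_2e_2'$. Each half step maps the ratio $t$ of the two entries of the current estimate to

$$\frac{(1+4t)(4+t^2)}{(1+4t^2)(4+t)} .$$

The false value $t=-1$ is a fixed point with derivative $7/15$. It attracts however many cycles are recorded.

## 3. LNL systems as bilinear models

In this section we design an experiment that produces data of the form (1) from an LNL system. We then bound the errors of the estimated filters and of the complete model.

### 3.1. LNL systems

The system is

$$x_t=\sum_{i=0}^{n-1}h_iu_{t-i},\qquad y_t=\sum_{i=0}^{n-1}g_if(x_{t-i})+v_t. \tag{4}$$

Scale factors are absorbed into $f$, so that $\|g\|_2=\|h\|_2=1$. Signs can also be absorbed, and a delay can be moved from one filter to the other. With $S$ the unit delay, the error is therefore measured by the pseudometric

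$$\operatorname{dist}\big((\hat g,\hat h),(g,h)\big)=\min_{j\in\mathbb Z,\ \sigma_1,\sigma_2=\pm1}\big(\|\hat g-\sigma_1S^jg\|_2+\|\hat h-\sigma_2S^{-j}h\|_2\big).$$

Choose a period $p=2^L\ge4n$. Put $H(\omega)=\sum_th_te(-\omega t)$ and define $G$ in the same way. Let $Z$ be standard normal and $\mathrm{He}_d$ the monic Hermite polynomial of degree $d$.

**Assumption 4.** The noise is i.i.d., independent of the input, with zero mean and variance at most $B^2$. The function $f$ is measurable and $|f(x)|\le B(1+|x|)^B$.

**Assumption 5.** $|\mathbb E f(Z)\mathrm{He}_d(Z)|\ge\gamma>0$ for some $d\ge2$.

Write $d+1=s_1+s_2+s_3$ with positive integers as nearly equal as possible. With the convolution $(\Phi\star\Phi')(k)=p^{-1}\sum_\omega\Phi(\omega)\Phi'(k-\omega)$ on $\mathbb Z_p$, define

$$\Psi_1=(|H|^2)^{\star s_1},\qquad\Psi_2=(|H|^2)^{\star s_2},\qquad\Psi_3=|G|^2\star(|H|^2)^{\star(s_3-1)},$$

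where $\Psi_3=|G|^2$ if $s_3=1$.

**Assumption 6.** $|G(\omega)|,|H(\omega)|\le\beta$ for all real $\omega$. Each $\Psi_i$ is at least $\alpha\in(0,1]$ outside a fraction $\theta$ of $\mathbb Z_p$.

**Remark 3.** Every $f$ that is not almost everywhere affine satisfies Assumption 5 for some $d$ and $\gamma$. Section 4 shows that the second part of Assumption 6 follows from the first when $d$ is large. The algorithm uses $n,d,\gamma,B,\beta,\alpha$ and a confidence parameter $\delta\in(0,1)$.

Put $\Lambda=2\beta\alpha^{-1}(1+\log(1/\delta))\ge2$. In the rest of Section 3, $C$ denotes constants that depend only on $d,\gamma,B$ and may change from line to line.

### 3.2. Design of the experiment

*Step 1 (labels).* Draw $k_1,\dots,k_m$ independently and uniformly from $\{0,\dots,p-1\}$, with $m$ as in (2). Let $\mathcal K$ consist of $0$, the powers $2^i$ with $0\le i<L$, and the residues $k_j \bmod 2^i$ with $1\le i\le L$. Then $|\mathcal K|\le3mL$. Attach a pair $(k',k'')$ to each $k\in\mathcal K$:

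- if $k$ is zero or a power of two, $(k',k'')=(k,k)$;
- otherwise $(k',k'')=(k-2^i,2^i)$, where $2^i$ is the largest power of two below $k$.

The set $\{0,k',k'',k'+k''\}$, taken modulo $p$, lies in $\mathcal K$ and contains $k$.

*Step 2 (words).* A word of type $i\in\{1,2,3\}$ is an element of $\mathbb Z_p^{s_i}$. Draw $o_1,o_2$ independently and uniformly from $\mathbb Z_p$, and put $o_3=-o_1-o_2$. For each label $k\in\mathcal K$ and each type, draw a list of

$$T=\lceil2\beta^{2d}\alpha^{-1}\log(9mL/\delta)\rceil$$

independent words. They are uniform subject to the sum of their entries being $o_1+k$, $o_2+k$ or $o_3-k$, for types 1, 2 and 3 respectively.

*Step 3 (inputs).* The experiment has one block for each $k\in\mathcal K$. Block $k$ has one spectral line for each entry of each word whose label is in $\{0,k',k'',k'+k''\}$. The frequency $\omega_j$ of line $j$ is that entry, and lines are kept distinct even if their frequencies agree. A block has at most $K=4(d+1)T$ lines.

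Put $\rho^2=c_0/(2K\beta^2)$, where $c_0=c_0(d,\gamma,B)\in(0,1]$ is fixed in Lemma 3.2. For a total budget of $N$ samples, each block consists of $R=\lfloor N/(4p|\mathcal K|)\rfloor$ independent trials.

In a trial, draw independent standard real Gaussians $w_t$, $t\in\mathbb Z_p$, and independent circular complex Gaussians $\zeta_j$ with $\mathbb E|\zeta_j|^2=1$. Apply each of the two periodic inputs

$$u_t^\pm=\pm w_t+2\rho\operatorname{Re}\sum_j\zeta_je(\omega_jt) \tag{5}$$

for two periods, and record the outputs $y^\pm$ in the second period. Since $p\ge4n$, these are exact steady-state outputs. The input has variance at most $2$ and does not depend on any measurement.

### 3.3. Identification algorithm

*Step 4 (correlations).* In each trial compute

$$W(\omega)=p^{-1/2}\sum_tw_te(-\omega t),\qquad Y(\nu)=p^{-1/2}\sum_t\tfrac12(y_t^+-y_t^-)e(-\nu t).$$

For a set $J$ of $d-1$ lines of the block, put $\omega_J=\sum_{j\in J}\omega_j$ and form

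$$\rho^{1-d}\,Y(\omega+\omega_J)\,\overline{W(\omega)}\prod_{j\in J}\bar\zeta_j. \tag{6}$$

Split the trials of the block into $n_0=\lceil8\log(2pK^d|\mathcal K|/\delta)\rceil$ groups of size $\lfloor R/n_0\rfloor$. Let $\hat Q(J,\omega)$ be the median of the group means of (6), taken separately for real and imaginary parts. Lemma 3.2 shows that it estimates

$$Q(J,\omega)=\kappa\,G(\omega+\omega_J)H(\omega)\prod_{j\in J}H(\omega_j), \tag{7}$$

where $\kappa$ depends on the block but not on $J$ or $\omega$.

*Step 5 (selection).* Give words $a,b,c$ of types 1, 2, 3 the unknown weights

$$X_1(a)=\prod_iH(a_i),\qquad X_2(b)=\prod_iH(b_i),\qquad X_3(c)=G(-c_1)\prod_{i\ge2}H(c_i).$$

Suppose that their labels are $k,l,k+l$, so that all their entries sum to zero. In a block containing these words, let $J(a,b,c)$ consist of the lines of all their entries except $b_1$ and $c_1$. By (7),

$$q(a,b,c):=Q(J(a,b,c),b_1)=\kappa X_1(a)X_2(b)X_3(c). \tag{8}$$

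Write $\hat q$ for the corresponding estimate. In block $k$, maximize $|\hat q|$ over triples with labels $(k,0,k)$, and call the first and third words of the maximizer $a^k$ and $c^k$. Also maximize it over triples with labels $(0,k,k)$, and call the second word of the maximizer $b^k$. Abbreviate $q(k,l)=q(a^k,b^l,c^{k+l})$.

*Step 6 (calibration).* The gains to be calibrated are $\phi_k=X_1(a^k)/X_1(a^0)$. By (8), with all four terms taken in block $k$,

$$\mu_k:=\frac{q(k'+k'',0)\,q(0,k')}{q(k',0)\,q(k'',k')}=\frac{\phi_{k'+k''}}{\phi_{k'}\phi_{k''}}. \tag{9}$$

Compute $\hat\mu_k$ by using $\hat q$ in (9). Set $\hat\phi_0=1$, and recall that $2^L=0$ in $\mathbb Z_p$. For $i=L-1,\dots,0$, choose either solution of

$$\hat\phi_{2^i}^{\,2}=\hat\phi_{2^{i+1}}/\hat\mu_{2^i}. \tag{10}$$

For the remaining labels, in increasing order, set $\hat\phi_k=\hat\mu_k\hat\phi_{k'}\hat\phi_{k''}$.

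*Step 7 (iteration).* Using the estimates $\hat Q$ and $\hat q$ of block $k_j$, put

$$P_j(\omega)=\frac{\hat Q\big(J(a^{k_j},b^0,c^0),\omega\big)}{\hat q(0,0)\,\hat\phi_{k_j}},\qquad l_j=k_j+o,\qquad o=-b_1^0-c_1^0. \tag{11}$$

Here $J(\cdot)$ again omits the first entries of its second and third words. Run both iterations of Section 2.2 for $\lceil\log(N/\delta)\rceil$ sweeps. Start each from its $D^{-1/2}$ times a standard complex Gaussian vector.

*Step 8 (real FIR filters).* Clip the entries of each resulting unit vector at modulus $\beta$ and take the inverse Fourier transform. Multiply each sequence by a unimodular scalar that makes the sum of its squares nonnegative, and take real parts. Call the results $\tilde g,\tilde h$. Choose the cyclic shift $\tau'$ that minimizes the total energy of $S^{-\tau'}\tilde g$ and $S^{\tau'}\tilde h$ outside $\{0,\dots,n-1\}$. Delete those entries and normalize to obtain $\hat g,\hat h$.

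If a division by zero occurs in any step, the output is arbitrary.

### 3.4. Convergence and error analysis

**Theorem 3.1.** *Let Assumptions 4–6 hold and $0<\varepsilon\le1$. There is $C=C(d,\gamma,B)$ such that, if*

$$N\ge\Lambda^C\,pL^6/\varepsilon^2, \tag{12}$$

*then the following statements hold with probability at least $1-5\delta-9mL\theta$.*

*(i) The data (11) satisfy the hypotheses of Theorem 2.1. Both iterations are therefore contractions with constant $1/4$, and converge from every initial value outside a hyperplane.*

*(ii) $\operatorname{dist}((\hat g,\hat h),(g,h))\le\varepsilon$, and the peak gain of $\hat h$ is at most $C\beta L$.*

*The algorithm uses at most $\Lambda^CNL$ arithmetic operations.*

We first prove four lemmas. The first is a standard consequence of the Hermite expansion.

**Lemma 3.1.** *Let $(x_t)$ be a finite centred Gaussian family with correlation matrix $\Sigma$, and let $z_t$ be a real, centred, square-integrable function of $x_t$. Then $\mathbb E|\sum_tc_tz_t|^2\le\|\Sigma\|\sum_t|c_t|^2\,\mathbb Ez_t^2$ for all complex $c_t$.*

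**Proof.** Let $z_{tj}$, $j\ge1$, be the orthonormal Hermite coefficients of $z_t$. The left side equals $\sum_j\sum_{s,t}c_s\bar c_tz_{sj}z_{tj}\Sigma_{st}^j$. By Schur's product theorem, the entrywise powers of $\Sigma$ satisfy

$$\|\Sigma\|I-\Sigma^{\circ j}=(\|\Sigma\|I-\Sigma)\circ\Sigma^{\circ(j-1)}\succeq0 .$$

Summing over $j$ gives the claim. □

**Lemma 3.2.** *The constant $c_0$ can be chosen so that the following holds, conditionally on Steps 1 and 2. The statistic (6) has mean (7), where $|\kappa-\mathbb Ef(Z)\mathrm{He}_d(Z)|\le\gamma/2$. Under (12), with probability at least $1-\delta$, all estimates in all blocks satisfy*

$$|\hat Q-Q|\le\eta:=\Lambda^CL^2\sqrt{p/N}. \tag{13}$$

**Proof.** *Mean.* Under $u^\pm$ the internal signal is $x_t^\zeta\pm x_t^w$, where the two terms come from the lines and from $w$. Put $x_t=x_t^\zeta+x_t^w$. It is centred Gaussian with variance

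$$\sigma^2=1+2\rho^2\sum_j|H(\omega_j)|^2\in[1,1+c_0],$$

and

$$\mathbb E\,x_t\bar\zeta_j=\rho H(\omega_j)e(\omega_jt),\qquad\mathbb E\,x_t\overline{W(\omega)}=p^{-1/2}H(\omega)e(\omega t).$$

The variables $\overline{W(\omega)}$ and $\bar\zeta_j$, $j\in J$, are independent. For polynomial $f$, applying Gaussian integration by parts $d$ times gives

$$\mathbb E\Big[f(x_t)\overline{W(\omega)}\prod_{j\in J}\bar\zeta_j\Big]=\kappa\,\rho^{d-1}p^{-1/2}e((\omega+\omega_J)t)\,H(\omega)\prod_{j\in J}H(\omega_j),$$

where $\kappa=\sigma^{-d}\mathbb Ef(\sigma Z)\mathrm{He}_d(Z)$. Both sides are continuous in $f\in L^2(N(0,\sigma^2))$, where polynomials are dense, so the identity holds for our $f$. For the input $u^-$ the sign is reversed. Filtering by $g$ and taking the Fourier transform proves (7).

Differentiating the Gaussian density under the integral shows that $\kappa$ is Lipschitz in $\sigma^2\in[1,2]$, with a constant depending only on $d$ and $B$. A small enough $c_0$ gives the bound on $\kappa$.

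*Second moment.* Put

$$z_t=\tfrac12[f(x_t^\zeta+x_t^w)-f(x_t^\zeta-x_t^w)],\qquad\Xi=p^{-1/2}\sum_tz_te(-\nu t).$$

The noise-free part of $Y(\nu)$ is $G(\nu)\Xi$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the real sinusoids of frequency $\omega$, which has rank at most two. Then

$$|W(\omega)|^2\le\|\Pi w\|_2^2\le4\exp(\|\Pi w\|_2^2/4).$$

The density of $w$ times $\exp(\|\Pi w\|_2^2/4)$ is at most twice the density of $N(0,I+\Pi)$. Writing $\mathbb E'$ for expectation over $w$ under that law, with $\zeta$ fixed, we obtain

$$\mathbb E\big[|\Xi W(\omega)|^2\mid\zeta\big]\le8\,\mathbb E'|\Xi|^2 .$$

Under this law the variances of $x_t^w$ lie in $[1,2]$, and their correlation matrix has norm at most $2\beta^2$. Each $z_t$ is odd in $x_t^w$ and hence centred. Lemma 3.1 gives $\mathbb E'|\Xi|^2\le2\beta^2p^{-1}\sum_t\mathbb E'z_t^2$.

Multiply by $\prod_{j\in J}|\zeta_j|^2$ and average over $\zeta$. Since $x_t^\zeta$ has variance at most one, the growth bound and the Cauchy–Schwarz inequality bound the result by $C\beta^2$. The noise in $Y(\nu)$ is independent of the input and has variance at most $B^2$. So (6) has second moment at most $C\beta^4\rho^{2-2d}$.

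*Concentration.* By Chebyshev's inequality, the real part of a group mean is within two standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be that close with probability at most $\exp(-n_0/8)$. The same holds for imaginary parts. There are at most $pK^d|\mathcal K|$ estimates, so with probability at least $1-\delta$ they all satisfy

$$|\hat Q-Q|^2\le C\beta^4\rho^{2-2d}n_0/R .$$

Now $m,n_0\le\Lambda^CL$ and $|\mathcal K|\le\Lambda^CL^2$, so (12) ensures $R\ge n_0$. Also $K\le\Lambda^C\log(2L)$, which gives $K^d\le\Lambda^CL$ and $\rho^{2-2d}\le\Lambda^CL$. This proves (13). □

**Lemma 3.3.** *With probability at least $1-\delta-9mL\theta$, every list in Step 2 contains a word whose weight has squared modulus at least $\alpha/2$. If in addition (13) holds with $\eta\le(\gamma/8)(\alpha/2)^{3/2}$, then every selected word has weight of modulus at least $\Lambda^{-C}$.*

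**Proof.** There are at most $9mL$ lists, and the prescribed sum of each is uniform on $\mathbb Z_p$. The mean squared modulus of the weight of a uniform word of type $i$ with sum $k$ is $\Psi_i(k)$. Except with probability $9mL\theta$, this is at least $\alpha$ for every list.

Squared weights are at most $\beta^{2d}$ in modulus. So each word reaches the level $\alpha/2$ with probability at least $\alpha/(2\beta^{2d})$, and the choice of $T$ gives the first claim.

In each maximization of Step 5, some triple now has $|q|\ge|\kappa|(\alpha/2)^{3/2}$. Since $|\kappa|\ge\gamma/2$, the chosen triple has $|q|$ at least half of this. By (8), each of its weights has modulus at least $\frac12(\alpha/2)^{3/2}\beta^{-d}$. □

**Lemma 3.4.** *Suppose that $\hat\mu_k=\mu_k\exp(\xi_k)$, with complex $\xi_k$ and $|\xi_k|\le\xi$, for all $k\in\mathcal K$. Whatever roots are chosen in (10), there is one $\tau\in\mathbb Z_p$ such that*

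$$\hat\phi_k=\phi_k\,e(\tau k)\exp(\chi_k),\qquad|\chi_k|\le2L\xi\qquad\text{for all }k\in\mathcal K.$$

**Proof.** Set $\chi_0=0$, and define $\chi_{2^i}=(\chi_{2^{i+1}}-\xi_{2^i})/2$ for $i=L-1,\dots,0$. Then $|\chi_{2^i}|\le\xi$. By (9) and (10), the numbers

$$z_i=\hat\phi_{2^i}\,\phi_{2^i}^{-1}\exp(-\chi_{2^i})$$

satisfy $z_i^2=z_{i+1}$ and $z_L=1$. So $z_0=e(\tau)$ for some $\tau\in\mathbb Z_p$, and $z_i=e(\tau2^i)$.

For every other label, the claimed identity follows by induction with $\chi_k=\chi_{k'}+\chi_{k''}+\xi_k$. If $k$ has $r$ nonzero binary digits, then $|\chi_k|\le(2r-1)\xi$. □

**Proof of Theorem 3.1.** Work on the events of Lemmas 3.2 and 3.3, and on that of Lemma 2.1 for $G,H$ and $k_1,\dots,k_m$. By taking the constant in (12) large, each quantity $\Lambda^CL\eta$ below can be made smaller than any fixed multiple of $\varepsilon$.

*The bilinear model.* By Lemma 3.3, every $q(k,l)$ used in Steps 6 and 7 has modulus at least $\Lambda^{-C}$. Its estimate thus has relative error at most $\Lambda^C\eta$, and Lemma 3.4 applies with $\xi=\Lambda^C\eta$. For $k=k_j$, the denominator in (11) is therefore

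$$q(0,0)\,\phi_k\,e(\tau k)\exp(\chi),\qquad|\chi|\le\Lambda^CL\eta .$$

Here $|q(0,0)\phi_k|=|\kappa X_1(a^k)X_2(b^0)X_3(c^0)|\ge\Lambda^{-C}$.

The frequencies in $J=J(a^k,b^0,c^0)$ sum to $k+o$. By (7) and (8),

$$\frac{Q(J,\omega)}{q(0,0)\phi_k}=\frac{G(\omega+k+o)H(\omega)}{G(-c_1^0)H(b_1^0)} .$$

The block constant $\kappa$ has cancelled. Define

$$U(\nu)=G(\nu)e(-\tau\nu),\qquad V(\omega)=H(\omega)e(\tau\omega),\qquad z_0=\frac{e(\tau o)}{G(-c_1^0)H(b_1^0)} .$$

Since $|z_0|\ge\beta^{-2}$, the data (11) have the form (1) with $\varepsilon_0\le\Lambda^CL\eta$. Assumption 1 follows from Parseval's identity and Assumption 6. Assumption 2 holds by Remark 1, even though $o$ and $\tau$ depend on the data. This proves (i).

*The iterates.* For each random start, $\cos^2\vartheta_0$ has the $\mathrm{Beta}(1,p-1)$ law. So $\tan^2\vartheta_0\le p/\delta$ with probability at least $1-\delta$, and after the prescribed sweeps the tangent is at most $\sqrt{p/N}$. By Theorem 2.1, the two final iterates are within

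$$\varepsilon_1=\Lambda^CL^3\sqrt{p/N}$$

of unimodular multiples of $U$ and $V$. These are the transforms of the cyclic shifts $S^\tau g$ and $S^{-\tau}h$. The failure probabilities add up to $5\delta+9mL\theta$.

*Step 8.* Clipping does not increase these errors. If a sequence of norm at most one is within $\varepsilon_1$ of $zS^\tau g$ with $|z|=1$, then the sum of its squares is within $2\varepsilon_1$ of $z^2$. After the rotation, $z$ is therefore within $C\varepsilon_1$ of $\pm1$. The same holds for $h$. So $\tilde g$ and $\tilde h$ are within $C\varepsilon_1$ of $\pm S^\tau g$ and $\pm S^{-\tau}h$.

The choice $\tau'=\tau$ would discard energy at most $C\varepsilon_1^2$, so the minimizer discards no more. Thus $\hat g,\hat h$ are within $C\varepsilon_1$ of the cyclic shifts $\pm S^jg$ and $\pm S^{-j}h$, where $j=\tau-\tau'$. The supports of $\hat g$ and $S^jg$ must meet, so we may take $|j|<n$. As $p\ge4n$, cyclic and ordinary shifts then give the same distances. This proves the error bound.

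The transform of $\tilde h$ is bounded by $\beta$ on $\mathbb Z_p$. Truncation convolves it with a Dirichlet kernel, and

$$p^{-1}\sum_{\nu\in\mathbb Z_p}\Big|\sum_{t=0}^{n-1}e((\nu-\omega)t)\Big|\le CL$$

for every real $\omega$. This bounds the peak gain of $\hat h$ and completes (ii).

*Cost.* The Fourier transforms cost $O(NL)$, Steps 4–6 cost at most $CK^dN$, and the sweeps cost $O(mp\log(N/\delta))$. Under (12), each is at most $\Lambda^CNL$. □

**Remark 4.** The direction of the recursion (10) matters. Doubling frequencies upward would double the error at each of $L$ steps and lose a factor of order $p$. Going downward halves it. Each arbitrary choice of root fixes one binary digit of the unobservable delay $\tau$.

### 3.5. Estimating the static nonlinearity

Let $\mathcal V\subset L^2(N(0,1))$ be a space of dimension $M\ge1$ that is invariant under $x\mapsto-x$. An example is a Gaussian kernel machine with symmetrically placed centres. Since stop bands can hide part of $f$, we measure the error at the output.

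Let $y^0$ be the noise-free output under standard white Gaussian input. Let $\mathcal M$ be the span of the constant $1$ and the model outputs $\hat g*\varphi(\hat h*u)$, $\varphi\in\mathcal V$, at the same time instant. Choose an orthonormal basis $(\psi_i)$ of $\mathcal M$, which involves only known quantities.

Apply $\lfloor N/(2p)\rfloor$ fresh periodic white Gaussian inputs, each for two periods. Estimate the coefficient of $\psi_i$ by averaging $y_t\psi_i(t)$ over the second periods, where $\psi_i(t)$ is $\psi_i$ evaluated on the input window ending at $t$. The result is an LNL model with an offset, $\hat y=\hat c+\hat g*\hat f(\hat h*u)$.

Let $\Omega_f(\varepsilon)$ be the supremum of $\|f(Z)-f(Z')\|_{L^2}$ over jointly Gaussian standard pairs with $\|Z-Z'\|_{L^2}\le\varepsilon$. The Hermite expansion shows that $\Omega_f(\varepsilon)\to0$ as $\varepsilon\to0$, also for discontinuous $f$.

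**Theorem 3.2.** *Under the hypotheses of Theorem 3.1 and conditionally on its conclusion (ii), with probability at least $1-2\delta$,*

$$\|\hat y-y^0\|_{L^2}\le C\beta\Big(\inf_{\varphi\in\mathcal V}\|f-\varphi\|_{L^2}+\Omega_f(\varepsilon)+L\varepsilon+\log^{B/2}(2N/\delta)\sqrt{\frac{Mp}{N\delta}}\Big).$$

**Proof.** Replace $(g,f,h)$ by the equivalent triple that attains the distance in (ii). Let $\varphi$ be the projection of $f$ on $\mathcal V$, and put $\hat x=\hat h*u$. By stationarity and the peak gain bound,

$$\|g*(f(x)-\varphi(\hat x))\|_{L^2}\le\beta\big(\Omega_f(\varepsilon)+\|f-\varphi\|_{L^2}\big).$$

By Lemma 3.1 and the peak gain of $\hat h$,

$$\|(g-\hat g)*(\varphi(\hat x)-\mathbb E\varphi(Z))\|_{L^2}\le C\beta L\varepsilon .$$

As $\mathcal M$ contains the constants, the first three terms in the theorem bound the distance from $y^0$ to $\mathcal M$.

Let $\bar f$ equal $f$ where $x^2\le4\log(2N/\delta)$ and zero elsewhere. With probability at least $1-\delta$, replacing $f$ by $\bar f$ changes none of the new data. It changes $y^0$ by at most $C\beta N^{-1/2}$ in $L^2$.

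For the system with $\bar f$, the average of $y_t\psi_i(t)$ over one period is unbiased for the $i$th projection coefficient. By Cauchy–Schwarz, its second moment is at most $\beta^2\sup|\bar f|^2+B^2$. The periods are independent and there are at most $M+1$ coefficients. Markov's inequality gives the last term. □

## 4. Examples and limits

In this section we check Assumption 6 for three classes of systems. We then show that the distinction between polynomial and other nonlinearities is not an artefact of the method.

### 4.1. Systems covered

**Lemma 4.1.** *Let $g$ and $h$ have peak gain at most $\beta$.*

*(i) If each of $|G|^2$ and $|H|^2$ is at least $\alpha_0\in(0,1]$ outside a fraction $\theta\le1/4$ of $\mathbb Z_p$, then Assumption 6 holds for every $d\ge2$ with $\alpha=\alpha_0^2/2$.*

*(ii) $\|h\pm S^th\|_2\ge1/(4\beta^2)$ for every integer $t\ne0$.*

*(iii) If $d\ge10+96\beta^4\log(2\beta^2)$, then Assumption 6 holds with $\alpha=1/2$ and $\theta=0$.*

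**Proof.** (i) The case $s_i=1$ is immediate. A convolution of two of the spectra is everywhere at least $(1-2\theta)\alpha_0^2$. Further convolution with $|H|^2$, which has mean one, preserves this bound.

(ii) Fix a sign $\sigma$. Put $\Delta=\|h-\sigma S^th\|_2$ and $\ell=\lceil4\beta^2\rceil$. The average of $(\sigma S^t)^jh$ over $0\le j<\ell$ is the convolution of $h$ with a sequence of norm $\ell^{-1/2}$. Its norm is thus at most $\beta\ell^{-1/2}\le1/2$. It is also within $(\ell-1)\Delta/2$ of the unit vector $h$. Hence $\Delta\ge1/(\ell-1)\ge1/(4\beta^2)$.

(iii) Let $r_h,r_g$ be the autocorrelations of the filters. They are supported in $(-n,n)$, so no aliasing occurs modulo $p$. The functions $\Psi_1,\Psi_2,\Psi_3$ are the Fourier transforms of $r_h^{s_1}$, $r_h^{s_2}$ and $r_gr_h^{s_3-1}$.

By (ii), $|r_h(t)|\le1-1/(32\beta^4)$ for $t\ne0$. By Parseval's identity, $\sum_tr_h(t)^2\le\beta^2$. Since $|r_g|\le1$ and $s_i\ge(d-1)/3$,

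$$|\Psi_i-1|\le\sum_{t\ne0}|r_h(t)|^{s_i-1}\le\beta^2\exp\Big(-\frac{s_i-3}{32\beta^4}\Big)\le\frac12 .\qquad\square$$

**Theorem 4.1.** *Let Assumption 4 hold, $0<\delta<1$ and $0<\varepsilon\le1$. In each case below, the design constants can be chosen so that the conclusions of Theorem 3.1 hold with probability at least $1-6\delta$.*

*(a) The function $f$ is not almost everywhere a polynomial, $|G|,|H|\le\beta$, and $N\ge C_1n\log^6(4n)/\varepsilon^2$.*

*(b) The function $f$ is not almost everywhere affine, $1/\beta\le|G|,|H|\le\beta$, and $N\ge C_1n\log^6(4n)/\varepsilon^2$.*

*(c) The function $f$ is not almost everywhere affine, $g$ and $h$ are arbitrary, and $N\ge C_2/\varepsilon^2$.*

*In (a) and (b), the constants $C_1,d,\gamma,\alpha$ depend only on $f,B,\beta,\delta$, and the cost is $O(N\log(4n))$. In (c), $C_2$ and the design constants may also depend on $g$ and $h$.*

**Proof.** In (a) and (b), take $4n\le p<8n$. In (a), $f$ has infinitely many nonzero Hermite coefficients, so $d$ can be chosen as in Lemma 4.1(iii). In (b), use Lemma 4.1(i) with $\alpha_0=\beta^{-2}$ and $\theta=0$.

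In (c), $\beta=\sqrt n$ is always a valid bound. Each of $G$ and $H$ has fewer than $n$ zeros on $\mathbb Z_p$, so Lemma 4.1(i) applies with $\theta=n/p$ and some $\alpha_0>0$. Choose $p$ so large that $9mLn/p\le\delta$. □

Case (a) includes saturations, dead zones, relays, quantizers, rectifiers and every nonzero finite sum of Gaussian kernels. In cases (a) and (b), the dimension $M$ that Theorem 3.2 needs for a given accuracy does not depend on $n$. The complete model therefore reaches any fixed output accuracy from $n(\log n)^{O(1)}$ samples.

### 4.2. Lower bounds

Here the noise is standard Gaussian and $u_t=0$ for $t\le0$. The input may be randomized and may depend on past outputs, subject only to $\mathbb E\sum_{t=1}^Nu_t^2\le2N$ for every system considered. The estimator is arbitrary and may know $f$.

**Theorem 4.2.** *In each case below, the constants depend only on $f$, and $n$ is sufficiently large.*

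*(a) If $f$ is a polynomial, there are $\beta,c>0$ such that, for $N\le\exp(cn)$, every method has error at least $1/(8\beta^2)$ with probability at least $1/4$ on some system with peak gains at most $\beta$.*

*(b) If $|f(x)|\le B(1+|x|)$, there is $c>0$ such that, for $N\ge n$, every method has error at least $c\sqrt{n/(N\log n)}$ with probability at least $1/2$ on some system with peak gains at most $2$.*

**Proof.** (a) Let $n_f\ge1$ bound the degree of $f$. Put $\vartheta_0=\pi/(n_f+1)$, $\ell=\lfloor(n-2)/4\rfloor$ and

$$F(\vartheta)=\Pr\big\{\mathrm{Bin}(\ell,\cos^2(\vartheta/2))\ge\ell\cos^2(\vartheta_0/4)\big\}.$$

This is an even trigonometric polynomial of degree at most $\ell$ with values in $[0,1]$. By Hoeffding's inequality, it is at most $\exp(-c'n)$ for $\vartheta_0\le|\vartheta|\le\pi$, and at least $1/2$ for $|\vartheta|\le\vartheta_0/4$.

Let $h$ be its coefficient sequence, moved to $\{0,\dots,2\ell\}$ and normalized. Put

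$$h_t'=(-1)^th_{t-2\ell-1},\qquad g^\pm=(h\pm h')/\sqrt2 .$$

The filters $h,g^+,g^-$ have unit norm, length at most $n$, and peak gain at most some $\beta$ depending only on $n_f$. Moreover $g^+\perp g^-$. Together with Lemma 4.1(ii), this shows that $(g^+,h)$ and $(g^-,h)$ are at distance at least $1/(4\beta^2)$.

The difference of the two systems has Volterra kernels of orders $j\le n_f$. The transform of the $j$th kernel has modulus at most

$$C\,F(\vartheta_1+\dots+\vartheta_j-\pi)\prod_iF(\vartheta_i).$$

Either some $|\vartheta_i|\ge\vartheta_0$, or $|\sum_i\vartheta_i|\le\pi-\vartheta_0$. In both cases one factor is at most $\exp(-c'n)$. So each kernel has $\ell^2$ norm at most $C\exp(-c'n)$. On inputs of energy at most $40N$, the two noise-free outputs then differ by at most $CN^{n_f/2}\exp(-c'n)$ at each time.

Switch the input off just before its energy would exceed $40N$. By Markov's inequality, this changes each law by at most $1/20$ in total variation. By the chain rule, the Kullback–Leibler divergence between the two modified laws is at most $CN^{n_f+1}\exp(-2c'n)$. For small $c$ this tends to zero. By Pinsker's inequality, the original laws are within $1/2$ in total variation, and the two-point testing bound proves (a).

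(b) Let $h$ be the unit impulse. By the Salem–Zygmund inequality [23], at least half of the sign vectors $\sigma\in\{\pm1\}^{n-1}$ have peak gain at most $C\sqrt{n\log n}$. Choosing greedily among them gives $\exp(c'n)$ vectors at pairwise Hamming distance at least $(n-1)/4$. Put

$$g^\sigma=\Big(\sqrt{1-r^2},\ \frac{r\sigma}{\sqrt{n-1}}\Big),\qquad r^2=\frac{c''n}{N\log n}.$$

For small $c''$ these filters have peak gain at most $2$, and the systems are at pairwise distance at least $r$. Since $\mathbb E\sum_{t=2-n}^Nf(u_t)^2\le CN$, their pairwise divergences are at most $Cr^2N\log n=Cc''n$. Fano's inequality proves (b) when $c''$ is small. □

## 5. Conclusion

With a designed input, an FIR Wiener–Hammerstein system with a non-affine nonlinearity of polynomial growth reduces to a bilinear model on which an alternating iteration is, with high probability, a contraction for finite records. Under a peak gain bound alone, a nearly linear number of samples suffices for every such nonlinearity that is not a polynomial. For polynomials, exponentially many samples can be necessary.

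The constants have not been optimized and grow rapidly with the Hermite order $d$, so the results concern scaling and not practical record lengths. Removing the logarithmic factors and treating inputs that cannot be designed are left open.
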